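# The inverse problem with several linear constraints: the Slutsky relations suffice locally in rank two or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a given $C^1$ function $x(A)$ is the unique maximizer of some objective under $m$ linear constraints $Ay\le C(A)$. Assume that all constraints bind, that $C$ satisfies a nondegeneracy condition, and that the substitution matrices have rank at least two. We prove that an objective exists locally if and only if these matrices are symmetric, negative semi-definite and proportional. The additional system of partial differential equations in Aloqeili's solution of this problem is then redundant, and his convexity hypotheses are not needed. In rank one, for $C^2$ data, that system is exactly the missing condition. We also characterize the solutions of smooth concave problems with at least $m+2$ variables. For constant $C$, we give a global theorem in which the set of binding constraints may vary.

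**Mathematics Subject Classification.** 49N45, 90C31, 91B42.

**Keywords and phrases.** Inverse problem, multi-constraint maximization, Slutsky relations, integrability, duality.

## 1. Introduction

We study the family of problems

$$(\mathcal P)\qquad \max_y f(y)\quad\text{subject to}\quad Ay\le C(A),$$

where $y\in\mathbb R^n$ and the parameter $A$ is an $m\times n$ matrix. A function $x(A)$ is observed, and we must decide whether it solves $(\mathcal P)$ for some $f$. In consumer theory, $x$ is the demand of an agent who faces several budgets, as under point rationing.

For one constraint, the classical answer is that the Slutsky matrix must be symmetric and negative semi-definite. See Hurwicz and Uzawa [12] and Hosoya [9, 10], and see [2] for price dependent income. Several constraints were studied by Aloqeili, first with $C$ independent of $A$ [1] and then with each $C^i$ a convex function of the $i$th row $a^i$ [3]. Masarwah and Aloqeili [13] treat constraints that are homogeneous of degree one, which [3] excludes. Our detailed comparisons are with [3].

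It is shown in [3] that a solution has one Slutsky matrix for each constraint, and that these matrices are symmetric and proportional. These relations are described there as necessary but not sufficient. The main result, [3, Thm. 6.4], requires instead that the proportionality factors solve a system of partial differential equations, [3, (4.3)], which involves second derivatives of $x$. It also requires $C$ to be convex and the Hessian of the value function to be positive definite on a certain subspace. It produces a local objective that is QE-concave in the sense of Epstein [6], but need not be quasi-concave.

We improve this result as follows. The first four statements are local. They assume that all constraints bind and that $C$ satisfies Assumption 2.1, which is weaker than the assumption of [3].

- **Mathematical integration.** If the Slutsky matrices have rank at least two, their symmetry and proportionality, with positive factors, already imply that a value function exists (Theorem 4.1). For the objectives considered in [3] the rank is $n-m$, so this covers all $n\ge m+2$.
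- **Economic integration.** In rank at least two, a $C^1$ function is the unique solution of some problem $(\mathcal P)$ if and only if its Slutsky matrices are symmetric, proportional and negative semi-definite (Theorem 5.2). Necessity holds with no hypothesis on $f$.
- **Concavity.** For $C^2$ data, positive $A$, positive multipliers and rank $n-m\ge2$, one further inequality at a single point decides whether $f$ can have a negative definite Hessian (Theorem 6.1).
- **Sharpness.** In rank one, for $C^2$ data, the system of [3] is exactly what must be added. If $m\ge2$, no pointwise first order condition can replace it (Theorems 5.2 and 7.1).
- **Global integration.** For constant $C$ and piecewise $C^1$ data on all positive matrices, we obtain a global characterization with no rank condition (Theorem 8.1).

Several ideas come from earlier work. The differential forms and the duality formula for $f$ are those of [3, 6]. The first step in the proof of Theorem 4.1 is a real $C^1$ counterpart of the rigidity of sub-Grassmannians studied by Walters and Bryant, see [5]. Deriving symmetry from the absence of revealed preference cycles goes back to Ville, see [11], and we carry it out with Bony's exterior normal argument [4]. The differential inequality in Section A.3 is standard in the single constraint theory.

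Section 2 sets up the model. Sections 3 and 4 treat mathematical integration, and Sections 5 and 6 construct the objective. Section 7 is devoted to rank one and Section 8 to the global problem. The longer proofs are in the appendix.

## 2. Setting up the model

Until Section 8 we take $1\le m<n$ and put $q=n-m$. Inequalities between vectors are componentwise, and $\mathbf 1=(1,\dots,1)^T$. For a symmetric matrix, $S\le0$ means negative semi-definite. The rows $a^i$ of $A$ are written as column vectors.

Let $\bar A$ have rank $m$, and let $x(A)\in\mathbb R^n$ be of class $C^k$, $k\ge1$, near $\bar A$. All constraints bind, so $C(A)=Ax(A)$. Neighbourhoods will be shrunk without comment. Define the $\mathbb R^m$-valued 1-form

$$\omega=A\,dx=dC-dA\,x .$$

**Assumption 2.1.** At $\bar A$, the linear map $M\mapsto \omega(M\bar A)=dC(M\bar A)-MC(\bar A)$, from $m\times m$ matrices to $\mathbb R^m$, is onto.

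This assumption is in force in Sections 2–7. It is an open condition on $C$ alone, and each $C^i$ may depend on the whole matrix. If $C^i$ depends only on $a^i$, it says that $A\nabla C^i\ne C(A)$ for each $i$. It therefore follows from the condition $a^i\cdot\nabla C^i\ne C^i$ of [3]. For $m\ge2$ it can also hold when the $C^i$ are homogeneous of degree one.

**Definition 2.2.** A real function $f$, defined on any set containing the values of $x$, *rationalizes* $x$ near $\bar A$ if $x(A)$ is the unique solution of $(\mathcal P)$ for all $A$ near $\bar A$.

The function $x$ satisfies the *Slutsky relations* at $A$ if there are $\lambda\in\mathbb R^m\setminus\{0\}$ and a symmetric $n\times n$ matrix $S$, with $AS=0$, such that

$$dx(h)=S\,h^T\lambda\qquad\text{for every } m\times n \text{ matrix } h \text{ with }\omega(h)=0.\tag{S}$$

We then write $\Omega=\lambda\cdot\omega$.

Uniqueness is required because a constant objective would otherwise rationalize everything. A rationalizing $f$ also makes $x(A)$ the unique solution under the equality constraints $Ay=C(A)$.

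Consider the space of those $h\in\ker\omega$ whose rows, other than the $i$th, lie in the row space of $A$. Let $r_i(A)$ be the rank of $dx$ on this space. The *substitution rank* is $r(A)=\min_i r_i(A)$.

By Assumption 2.1, any $h$ can be brought into $\ker\omega$ by adding a matrix $MA$. Hence (S) determines the *Slutsky matrices* $\lambda_iS$, and $r_i=\operatorname{rank}(\lambda_iS)$. In particular, $r=\operatorname{rank}S$ when $\lambda>0$.

**Remark 2.3.** In the setting of [3], put $g_i=\nabla C^i-x$, so that $\omega^i(h)=g_i\cdot h^i$. The matrices used there are

$$S_i=D_{a^i}x\,\Big(I-\frac{a^ig_i^T}{a^i\cdot g_i}\Big).$$

The second factor is the projection onto $g_i^\perp$ along $a^i$. Thus $AS_i=0$, and $dx(h)=\sum_iS_ih^i$ on $\ker\omega$. It follows that (S) is equivalent to $S_i=\lambda_iS$ for all $i$, with $S$ symmetric. These are the relations $\lambda_iS_s=\lambda_sS_i^T$ of [3, (3.1)].

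### 2.1. Reduced variables

The notions above are invariant under linear changes of coordinates in $\mathbb R^n$. Choose coordinates in which $\bar A=(I,0)$, and write

$$A=G\,(I,B),\qquad C(A)=Gb,\qquad x=(u,v)\in\mathbb R^m\times\mathbb R^q,\qquad J=\begin{pmatrix}-B\\ I\end{pmatrix}.$$

Then $u+Bv=b$, the columns of $J$ span $\ker A$, and

$$\omega=G\theta,\qquad \theta:=du+B\,dv=db-dB\,v,\qquad hJ=G\,dB(h).\tag{2.1}$$

Put $z=\pi(A)=(B,b)$ and $\bar z=\pi(\bar A)$. The map $A\mapsto B$ is a submersion. At $\bar A$, for $h=M\bar A$, we have $dB(h)=0$ and $db(h)=\omega(h)$. So Assumption 2.1 makes $\pi$ a $C^k$ submersion. We may assume that it has connected fibres and a $C^k$ section through $\bar A$, defined on its image $Z$.

**Lemma 2.4.** *If $x$ is rationalizable near $\bar A$, or satisfies (S) near $\bar A$, then $x$ is a $C^k$ function of $z$. In that case (S) holds at $A$ if and only if, at $\pi(A)$,*

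$$dv=\Sigma\sigma+Y\theta,\qquad\text{where }\ \sigma:=dB^T\ell,\quad Y:=\partial v/\partial b,\tag{2.2}$$

*with $\ell=G^T\lambda$ and $S=J\Sigma J^T$, $\Sigma$ symmetric.*

*Proof.* If $\pi(A)=\pi(A')$, then $x(A)$ and $x(A')$ are feasible for both problems. So they coincide if $x$ is rationalizable.

The symmetric matrices with $AS=0$ are the matrices $J\Sigma J^T$ with $\Sigma$ symmetric. On $\ker\omega$ we have $dx=J\,dv$. By (2.1), (S) therefore says that $dv=\Sigma\,dB^TG^T\lambda$ on $\ker\omega$. In particular, (S) implies $dx=0$ on $\ker d\pi$, so $x$ is constant on the fibres of $\pi$. Since $\ker\theta$ is complementary to the $b$-directions, the relation on $\ker\omega$ is equivalent to (2.2). □

On $Z$, the kernel of $\theta$ is spanned by the $C^k$ vector fields

$$X_{ij}=\frac{\partial}{\partial B_{ij}}+v_j\frac{\partial}{\partial b_i}.$$

Let $\Sigma_i$ be the $q\times q$ matrix whose $j$th column is $X_{ij}v$. Then (2.2) reads $\Sigma_i=\ell_i\Sigma$. Hence the matrices $\lambda_iS=\sum_s(G^{-1})_{si}J\Sigma_sJ^T$ are of class $C^{k-1}$.

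Suppose that (S) holds near $\bar A$ with $\lambda>0$ and $S(\bar A)\ne0$. We normalize $\lambda_m=1$, which makes $\lambda$ and $S$ of class $C^{k-1}$. On $Z$ it is more convenient to rescale $(\ell,\Sigma)$ so that

$$\ell=G^T\lambda/(G^T\lambda)_m,\qquad \ell_m=1,\qquad \Sigma=\Sigma_m .$$

The scaling factor is positive near $\bar A$. The relations $\Sigma_i=\ell_i\Sigma_m$ show that $\ell$ is a function of $z$, and it has the same smoothness as $\lambda$. The form $\Omega$ is a positive multiple of the pullback of

$$\Theta=\ell\cdot\theta=p\cdot dx,\qquad p:=(\ell,B^T\ell).$$

Whenever $\ell$ is $C^1$, so is $\Theta$, and direct differentiation gives

$$d\Theta=\sum_i d\ell_i\wedge\theta^i+\sum_j\sigma_j\wedge dv_j=\sum_{j=1}^n dp_j\wedge dx^j .\tag{2.3}$$

Substituting (2.2) and using the symmetry of $\Sigma$, we get

$$d\Theta=\sum_i\big(d\ell+Y^T\sigma\big)_i\wedge\theta^i.\tag{2.4}$$

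### 2.2. Three standard facts

**(F1)** For $C^1$ vector fields $X,X'$ with flows $\phi,\phi'$, the commutator curve $t\mapsto\phi'_{-\sqrt t}\,\phi_{-\sqrt t}\,\phi'_{\sqrt t}\,\phi_{\sqrt t}(z)$ has right derivative $[X,X'](z)$ at $t=0$. This follows from Taylor's formula.

**(F2)** (Frobenius; see [8, Ch. VI].) Let $\Theta$ be a nowhere vanishing $C^k$ 1-form, $k\ge1$. If $\Theta\wedge d\Theta=0$, then locally $dV=\mu\Theta$ with $V\in C^k$ and $\mu>0$. Conversely, the existence of such a $V\in C^1$ implies $\Theta\wedge d\Theta=0$, by (F1).

**(F3)** (Nagumo [14].) A relatively closed set $F$ is forward invariant under a $C^1$ field $X$ if $\operatorname{dist}(z+tX(z),F)=o(t)$ as $t\downarrow0$, for each $z\in F$.

## 3. Mathematical integration: necessary conditions

In [3] the Slutsky relations are derived for a $C^2$ objective with a definite bordered Hessian. They hold for every objective, even a discontinuous one.

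**Theorem 3.1.** *Suppose that some function rationalizes $x$ near $\bar A$. Then, near $\bar A$:*

(a) *(S) holds with $\lambda\ge0$ and $S\le0$. If $r(\bar A)\ge1$, then $\lambda>0$.*

(b) *If $r(\bar A)\ge1$ and $k\ge2$, then $\Omega\wedge d\Omega=0$.*

*Proof.* See Section A.1. □

The system [3, (4.3)] is the equation $\Omega\wedge d\Omega=0$ written in coordinates [3, Thm. 4.5].

## 4. Mathematical integration: sufficient conditions

The next theorem is the central step. It makes no assumption on the sign of $S$, nor on the regularity of $\lambda$.

**Theorem 4.1.** *Let $k\ge1$. Suppose that (S) holds near $\bar A$ with $\lambda>0$, $\lambda_m=1$, and that $\operatorname{rank}S(\bar A)\ge2$. Then, near $\bar A$, the function $\lambda$ is of class $C^k$, and there are a $C^k$ function $V$ and a function $\mu>0$ such that*

$$dV=\mu\sum_i\lambda_i\omega^i .$$

*Proof.* See Section A.2. □

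Thus, in rank at least two, the relations [3, (3.1)] imply the system [3, (4.3)]. Note that $\lambda$ is as smooth as $x$, although it is computed from the derivatives of $x$.

## 5. Economic integration and duality

We now pass from $V$ to an objective. No rank condition is needed for this step.

**Theorem 5.1.** *Suppose that (S) holds near $\bar A$ with $S\le0$ and with $\lambda>0$ of class $C^1$. Suppose also that $dV=\mu\Omega$ for some $V\in C^1$ and $\mu>0$. Then a Lipschitz function $f:\mathbb R^n\to\mathbb R$ rationalizes $x$ near $\bar A$, with $f(x(A))=V(A)$. If $\bar A$ has positive entries, $f$ can be chosen strictly increasing in each argument.*

*Proof.* See Section A.3. □

Combining these results gives our solution of the inverse problem.

**Theorem 5.2 (Main theorem).** *Let $x$ be of class $C^1$ near $\bar A$, and let $C(A)=Ax(A)$ satisfy Assumption 2.1.*

(a) *If $r(\bar A)\ge2$, then $x$ is rationalizable near $\bar A$ if and only if (S) holds near $\bar A$ with $\lambda>0$ and $S\le0$.*

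(b) *If $r(\bar A)=1$ and $x$ is $C^2$, then $x$ is rationalizable near $\bar A$ if and only if the same conditions hold and $\Omega\wedge d\Omega=0$ near $\bar A$.*

*In both cases the objective can be chosen Lipschitz on $\mathbb R^n$, and strictly increasing if $\bar A$ has positive entries.*

*Proof.* Necessity is Theorem 3.1. For sufficiency, we need $\lambda$ to be $C^1$ and $V$ to exist. In case (a) this is Theorem 4.1. In case (b) it follows from Section 2.1 and (F2). Now apply Theorem 5.1. □

**Remark 5.3.** Hypothesis (d) of [3, Thm. 6.4] asks that $D^2V$ be positive definite on $\ker\omega$. For $C^2$ data, scale $\lambda$ so that $dV=\lambda\cdot\omega$. Differentiation gives, for $h\in\ker\omega$,

$$D^2V(h,h)=\lambda\cdot D^2C(h,h)-(h^T\lambda)^TS\,(h^T\lambda).$$

If $C$ is affine, this form has rank at most $n-m$, on a space of dimension $m(n-1)$. So for $m\ge2$ that hypothesis never holds with affine $C$, and in particular with constant $C$. Theorem 5.2 has no such restriction.

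## 6. Concave objectives

The model of [3] assumes that $D^2f$ is negative definite on $(\nabla f)^\perp$, but the objective recovered there need not have this property. The next theorem closes this gap. We say that $f$ has *positive multipliers* if $\nabla f(x(A))\in A^T\mathbb R^m_{++}$ for $A$ near $\bar A$.

**Theorem 6.1.** *Let $k\ge2$ and $n\ge m+2$, and let $\bar A$ have positive entries. The following are equivalent.*

(i) *Near $\bar A$, $x$ is rationalized with positive multipliers by a function that is $C^2$ near $x(\bar A)$ and whose Hessian there is negative definite on $(\nabla f)^\perp$.*

(ii) *(S) holds near $\bar A$ with $\lambda>0$, $\operatorname{rank}S(\bar A)=n-m$, and $P=A^T\lambda$ satisfies, at the point $\bar A$,*

$$dP(h)\cdot dx(h)<0\quad\text{whenever } P\cdot dx(h)=0 \text{ and } dx(h)\ne0.\tag{6.1}$$

(iii) *Near $\bar A$, $x$ is rationalized with positive multipliers by some $f\in C^k(\mathbb R^n)$ with $\nabla f>0$ and $D^2f$ negative definite everywhere.*

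*Proof.* Clearly (iii) implies (i). Note that (6.1) is unchanged when $P$ is multiplied by a positive $C^1$ function.

Assume (i), write $\nabla f(x)=A^T\lambda$, and put $H=D^2f(x)$. Differentiating gives

$$H\,dx(h)=dP(h)=h^T\lambda+A^Td\lambda(h).$$

The first equality gives (6.1). On $\ker\omega$ we have $dx=J\,dv$, and multiplication by $J^T$ gives (S) with $S=J(J^THJ)^{-1}J^T$. This proves (ii).

Assume (ii). Theorem 4.1 gives $V\in C^k$ with $dV=\mu P\cdot dx$. The map $x$ is a submersion at $\bar A$, since $dx(\ker\omega)=\operatorname{Im}S=\ker A$ and $A\,dx=\omega$ is onto. Hence $V=f_0\circ x$ for a function $f_0$ of class $C^k$ near $\bar x=x(\bar A)$, and $\nabla f_0(x)=\mu P$. By (6.1), $D^2f_0(\bar x)$ is negative definite on $\nabla f_0(\bar x)^\perp$. So, for large $K$, the function $f_1=-e^{-Kf_0}$ has a negative definite Hessian $-Q$ at $\bar x$.

Define

$$g(\bar x+y)=f_1(\bar x)+\nabla f_1(\bar x)\cdot y-\delta\Big(\sqrt{\delta^2+y^TQy}-\delta\Big).$$

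This function has a negative definite Hessian everywhere and agrees with $f_1$ to second order at $\bar x$. For small $\delta>0$, its gradient is positive everywhere.

Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, and set

$$f=g+\chi\big((\cdot-\bar x)/\varepsilon\big)(f_1-g).$$

The last term tends to $0$ in $C^2$ as $\varepsilon\to0$, and its support shrinks to $\bar x$. For small $\varepsilon$, therefore, $\nabla f>0$ and $D^2f$ is negative definite everywhere. For $A$ near $\bar A$, $\nabla f(x(A))$ is a positive multiple of $A^T\lambda$. The Kuhn–Tucker conditions and strict concavity give (iii). □

## 7. Particular case: rank one

The rank hypothesis in Theorems 4.1 and 5.2(a) cannot be lowered.

**Theorem 7.1.** *Let $n>m\ge2$, and let $\bar A$ have positive entries and rank $m$. There is a positive analytic function $x$ near $\bar A$, with $C$ constant, such that:*

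(a) *(S) holds with $\lambda>0$, $S\le0$ and $\operatorname{rank}S=1$;*

(b) *no function rationalizes $x$ on any open set;*

(c) *at each point, $x$ has the same value and first derivatives as some locally rationalizable function with the same $C$.*

*Proof.* Take $\bar x>0$ and $C\equiv\bar A\bar x$. Assumption 2.1 holds because $C\neq0$. In the reduced variables, set

$$v_1=\bar v_1-\sum_{i=1}^mB_{i1}-\tfrac12B_{11}^2,\qquad v_j=\bar v_j\ \ (j\ge2),\qquad u=b-Bv .$$

Then (2.2) holds with $\Sigma=-e_1e_1^T$, $Y=0$ and $\ell=(1+B_{11},1,\dots,1)^T$. This gives (a).

By (2.4), $d\Theta=dB_{11}\wedge\theta^1$. Hence

$$\Theta\wedge d\Theta=\sum_{i\ge2}\theta^i\wedge dB_{11}\wedge\theta^1,$$

which vanishes nowhere. So (b) follows from Theorem 3.1(b).

Finally, replace $v$ by its first order Taylor polynomial at a point of $Z$. Then (2.2) holds with the same $\Sigma$, with $Y=0$ and with $\ell$ constant. Thus $d\Theta=0$, and Theorem 5.1 gives (c). □

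## 8. Application: point rationing at all prices

When $A$ ranges over all positive matrices, the constraints cannot always bind together. We now allow slack constraints, and we take any $m\ge1$ and $n\ge2$. We assume $C\equiv\mathbf 1$. The case $C^i=C^i(a^i)>0$ reduces to this one whenever each map $a\mapsto a/C^i(a)$ is a $C^1$ diffeomorphism of $\mathbb R^n_{++}$.

Let $\mathcal I(A)=\{i: a^i\cdot x(A)=1\}$ be the set of binding constraints. Let $\mathcal R$ be the open set of matrices near which $\mathcal I$ is constant.

**Theorem 8.1.** *Let $x:\mathbb R^{m\times n}_{++}\to\mathbb R^n_+$ be continuous, of class $C^1$ on $\mathcal R$, and such that $\max_i a^i\cdot x(A)=1$ for all $A$. The following are equivalent.*

(i) *There is $f:\mathbb R^n_+\to\mathbb R$ such that, for every $A$, $x(A)$ is the unique maximizer of $f$ on $\{y\ge0: Ay\le\mathbf 1\}$.*

(ii) *At each $A\in\mathcal R$, we have $D_{a^i}x=0$ for $i\notin\mathcal I(A)$, and $S_i=D_{a^i}x\,(I-a^ix^T)$ is symmetric and negative semi-definite for $i\in\mathcal I(A)$.*

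*Proof.* See Section A.4. □

The proof shows that every choice is also the choice under a single averaged constraint, as in surrogate duality [7]. It then applies the single constraint theorem of [9].

## 9. Concluding remarks

For $m\ge2$, rank two is the exact threshold at which the local inverse problem is decided by first derivatives. Two cases are left out of Theorem 5.2. The first is a point with $r(\bar A)=0$, where we have only the necessary conditions of Theorem 3.1(a) and the sufficient conditions of Theorem 5.1. The second is a mapping $C$ that violates Assumption 2.1, such as $C(A)=Aw$ for a fixed vector $w$.

## Appendix A. Proofs of main results

### A.1. Proof of Theorem 3.1

The hypotheses of the first assertion of (a) are open, so it suffices to prove it at $\bar A$. The second assertion of (a) then follows from the continuity of the matrices $\lambda_iS$. This continuity also shows that $r\ge1$ is an open condition, so (b) too need only be proved at $\bar A$.

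By Lemma 2.4, $W=f\circ x$ is a function on $Z$. Regard $G$ as a function on $Z$ through the section of $\pi$. Then $G(\bar z)=I$, and we may assume $G\mathbf 1>0$. For $z=(B,b)$ and $z'\in Z$, put

$$\rho(z,z')=(I,B)\big(x(z')-x(z)\big).$$

Uniqueness of the maximizer gives

$$G(z)\rho(z,z')\le0\ \text{ and }\ x(z')\ne x(z)\quad\Longrightarrow\quad W(z')<W(z).\tag{A.1}$$

*Step 1: an invariant set.* Let $F$ be the closure in $Z$ of $\{W\ge W(\bar z)\}$. Let $z(t)$ be an integral curve of $\pm X_{ij}+\varepsilon\sum_s\partial/\partial b_s$, with $\varepsilon>0$. Then $\theta(\dot z)=\varepsilon\mathbf 1$, so

$$\rho(z(t),z(t'))=(t'-t)\big(\varepsilon\mathbf 1+o(1)\big)\qquad\text{as } t'-t\to0,$$

uniformly on compact intervals. By (A.1), $W$ increases along the curve. Hence $F$ is forward invariant under these fields. Letting $\varepsilon\to0$, we see that $F$ is invariant under the flow of each $X_{ij}$ in both time directions.

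*Step 2: normals to $F$.* For small $\delta>0$, let $z_\delta=\bar z-\delta(0,\mathbf 1)$. Then $\rho(\bar z,z_\delta)=-\delta\mathbf 1$. By (A.1), $W<W(\bar z)$ in a neighbourhood of $z_\delta$, so $z_\delta\notin F$.

Let $z_\delta^*$ be a point of $F$ nearest to $z_\delta$. Since $\bar z\in F$, such a point exists for small $\delta$, and $z^*_\delta\to\bar z$. The nonzero covector $\nu=(z^*_\delta-z_\delta)\cdot dz$ is nonnegative on the initial velocity of any curve in $F$ starting at $z^*_\delta$. Together with (F1), this gives:

$(*)$ *If the flows of two $C^1$ fields $X,X'$ preserve $F$ in both directions, then $\nu$ annihilates $X$, $X'$ and $[X,X']$ at $z^*_\delta$.*

*Step 3: symmetry and proportionality.* By $(*)$, $\nu$ vanishes on $\ker\theta$. So it is a nonzero multiple of $\ell^\delta\cdot\theta$ for some unit vector $\ell^\delta$. Moreover,

$$[X_{ij},X_{sl}]=(\Sigma_i)_{lj}\frac{\partial}{\partial b_s}-(\Sigma_s)_{jl}\frac{\partial}{\partial b_i}.\tag{A.2}$$

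Thus $(*)$ gives $\ell^\delta_s\Sigma_i^T=\ell^\delta_i\Sigma_s$ at $z^*_\delta$. Passing to the limit along a subsequence, we obtain the same relations at $\bar z$ for some unit vector $\ell$.

Choose $s$ with $\ell_s\ne0$, and put $\Sigma=\Sigma_s/\ell_s$. The relation with $i=s$ shows that $\Sigma$ is symmetric. The others then give $\Sigma_i=\ell_i\Sigma$. This is (S) at $\bar A$.

*Step 4: signs.* Take $c\in\mathbb R^m_{++}$ and $\beta\in\mathbb R^q$, and let $z_t=\bar z+t\,(c\beta^T,\,c\beta^Tv(\bar z))$. Then $\rho(z_t,\bar z)=0$, and

$$\rho(\bar z,z_t)=-t\,c\,\beta^T\big(v(z_t)-v(\bar z)\big)=-t^2\big((c\cdot\ell)\,\beta^T\Sigma\beta+o(1)\big)\,c .$$

If $(c\cdot\ell)\beta^T\Sigma\beta>0$, then (A.1) gives both $W(z_t)<W(\bar z)$ and $W(\bar z)<W(z_t)$ for small $t\neq0$, which is impossible. Letting $c$ tend to the basis vectors, we obtain $\ell_i\Sigma\le0$ for all $i$.

If $\Sigma\ne0$, a simultaneous change of sign, if needed, gives $\Sigma\le0$ and $\ell\ge0$. If $\Sigma=0$, take $\ell=\mathbf 1$. Since $\lambda=\ell$ at $\bar A$, this proves (a).

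*Step 5: proof of (b).* Now $\ell$, normalized by $\ell_m=1$, is a $C^1$ function on $Z$, and $\Sigma\ne0$. The brackets (A.2) are the $C^1$ fields

$$\Sigma_{jl}\Big(\ell_i\frac{\partial}{\partial b_s}-\ell_s\frac{\partial}{\partial b_i}\Big).$$

Together with the $X_{ij}$, they span $\ker\Theta$. By Step 1, (F1) and (F3), their flows preserve $F$ in both directions.

Apply $(*)$ to this enlarged family of fields. At $z^*_\delta$, the covector $\nu$ is a nonzero multiple of $\Theta$, and $d\Theta(X,X')=-\Theta([X,X'])=0$ for any two members of the family. Hence $\Theta\wedge d\Theta=0$ at $z^*_\delta$, and by continuity at $\bar z$. □

### A.2. Proof of Theorem 4.1

After an orthogonal change of the coordinates $v$, we may assume that the leading $2\times2$ block of $\Sigma$ is invertible on $Z$. Let $B_1,\dots,B_q$ be the columns of $B$. Write

$$B_j=(\eta_j,\kappa_j)\in\mathbb R^{m-1}\times\mathbb R\quad(j=1,2),\qquad \ell=(\ell',1).$$

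*Step 1: new coordinates.* Put

$$w=b-v_1B_1-v_2B_2,\qquad \zeta=(w,v_1,v_2,B_3,\dots,B_q).$$

Then

$$\theta=dw+B_1\,dv_1+B_2\,dv_2-\sum_{j\ge3}v_j\,dB_j .\tag{A.3}$$

On $\ker d\zeta$ we have $\theta=0$, $dv_1=dv_2=0$, and $\sigma_j=0$ for $j\ge3$. The first two rows of (2.2) then give $\sigma_1=\sigma_2=0$. By (2.2) and (2.1),

$$\theta=0,\qquad\sigma=0,\qquad dx=0\qquad\text{on }\ker d\zeta.\tag{A.4}$$

Note that $\sigma_j=d\kappa_j+\ell'\cdot d\eta_j$ for $j=1,2$. So a vector annihilated by $d\zeta$, $d\eta_1$ and $d\eta_2$ satisfies $dB=0$, and then $db=0$. The map $(\zeta,\eta_1,\eta_2)$ has $m+mq=\dim Z$ components. It is therefore a $C^k$ coordinate system near $\bar z$, and we take its range to be a box.

*Step 2: $\ell$ depends only on $\zeta$ and is of class $C^k$.* In these coordinates, the equations $\sigma_1=\sigma_2=0$ of (A.4) read

$$\frac{\partial\kappa_1}{\partial\eta_1}=-\ell'=\frac{\partial\kappa_2}{\partial\eta_2},\qquad \frac{\partial\kappa_1}{\partial\eta_2}=0=\frac{\partial\kappa_2}{\partial\eta_1}.$$

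Since $\kappa_1$ does not depend on $\eta_2$, neither does $\ell'$. Since $\kappa_2$ does not depend on $\eta_1$, neither does $\ell'$. Hence $\ell'=\ell'(\zeta)$, and

$$\kappa_j=\kappa_j^0(\zeta)-\ell'(\zeta)\cdot\eta_j,\qquad j=1,2.\tag{A.5}$$

Each component of $-\ell'$ is thus a difference quotient of the $C^k$ function $\kappa_1$, taken between two fixed values of $\eta_1$. So $\ell$ is $C^k$. Consequently $\lambda$ is $C^k$, the form $\Theta=\ell\cdot(db-dB\,v)$ is $C^k$ in the variables $(B,b)$, and (2.3) and (2.4) hold.

*Step 3: the Frobenius condition.* We have $dp=(d\ell,\ \sigma+B^Td\ell)$. By (A.4) and Step 2, both $x$ and $p$ are $C^k$ functions of $\zeta$ alone. By (2.3), $\Theta$ and $d\Theta$ are therefore the pullbacks of the forms

$$\alpha=p\cdot dx,\qquad \psi=\sum_jdp_j\wedge dx^j$$

on the $\zeta$-space. Fix $\zeta$. We claim that $\psi$ vanishes on $\ker\alpha$.

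For each $\eta=(\eta_1,\eta_2)$, the right side of (A.3) defines an $\mathbb R^m$-valued linear form $\theta_\eta$ on the tangent space at $\zeta$, and $\alpha=\ell\cdot\theta_\eta$. By (2.4),

$$\psi\ \text{ vanishes on }\ker\theta_\eta,\ \text{ for every }\eta.\tag{A.6}$$

Fix one value $\eta^0$. By (A.3) and (A.5), as $\eta$ ranges over a neighbourhood of $\eta^0$,

$$\theta_\eta=\theta_{\eta^0}+\Delta_1\,dv_1+\Delta_2\,dv_2,$$

where $(\Delta_1,\Delta_2)$ ranges over a full neighbourhood of $0$ in $\ell^\perp\times\ell^\perp$.

For $l=1,2$, let $h_l^0=d\zeta(X_{ml})$, evaluated at $(\zeta,\eta^0)$. These vectors lie in $\ker\theta_{\eta^0}\subset\ker\alpha$. The matrix $(dv_j(h^0_l))_{j,l\le2}$ is the leading block of $\Sigma$, so it is invertible.

Let $h_1,h_2\in\ker\alpha$ be close to $h_1^0,h_2^0$. The vectors $\theta_{\eta^0}(h_l)$ are small and belong to $\ell^\perp$. Hence the linear system

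$$\Delta_1\,dv_1(h_l)+\Delta_2\,dv_2(h_l)=-\theta_{\eta^0}(h_l),\qquad l=1,2,$$

has a small solution in $\ell^\perp\times\ell^\perp$. So $h_1$ and $h_2$ lie in a common space $\ker\theta_\eta$, and (A.6) gives $\psi(h_1,h_2)=0$.

A bilinear form that vanishes on a nonempty open subset of $\ker\alpha\times\ker\alpha$ vanishes on all of it. This proves the claim, and so $\Theta\wedge d\Theta=0$. By (F2), there is a $C^k$ function near $\bar z$ whose differential is a positive multiple of $\Theta$. Its composition with $\pi$ is the required $V$. □

### A.3. Proof of Theorem 5.1

Since $dV$ vanishes on $\ker d\pi$, the function $V$ depends only on $z$. Its gradient in $b$ is $V_b=\mu G^T\lambda$, which is positive near $\bar z$, and

$$dV=V_b\cdot\theta.\tag{A.7}$$

Thus $\ell=V_b/V_{b_m}$ is a function of $z$, even where $S=0$. It is $C^1$ because $\lambda$ is. Equations (2.2)–(2.4) hold with $\ell_m=1$ and $\Sigma=\Sigma_m\le0$. By (F2), $\Theta\wedge d\Theta=0$.

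*Step 1: invariance.* Suppose that $\Delta^T\ell(z)=0$ and that the segment $z+t(\Delta,\Delta v(z))$, $0\le t\le1$, lies in $Z$. We claim that $v$ and $V$ are constant on this segment.

For $z'\in Z$, let $\Delta(z')$ have the same first $m-1$ rows as $\Delta$, with its last row determined by $\Delta(z')^T\ell(z')=0$. The $C^1$ field $N(z')=(\Delta(z'),\Delta(z')v(z'))$ satisfies $\theta(N)=0$ and $\sigma(N)=0$. Hence $dv(N)=0$ and $dV(N)=0$.

By (2.4), the contraction of $d\Theta$ with $N$ is $d\ell(N)\cdot\theta$. Since $\Theta(N)=0$ and $\Theta\wedge d\Theta=0$, this form is a multiple of $\Theta$. So $d\ell(N)$ is a multiple of $\ell$, and $\ell_m=1$ forces $d\ell(N)=0$.

Therefore $v$, $\ell$, $V$ and $N$ itself are constant along the integral curves of $N$. The integral curve through $z$ is a straight line containing the given segment, which proves the claim.

*Step 2: the duality inequality.* Let $z=(B,b)$ be close to $\bar z$, let $(u,v)=x(z)$, and let $B'$ be close to $0$. We claim that

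$$V(B',u+B'v)\ge V(z).\tag{A.8}$$

Put $\beta=(B'-B)^T\ell(z)$ and $\Delta=B'-B-e_m\beta^T$, so that $\Delta^T\ell(z)=0$. For $0\le t\le1$, let

$$B(t)=B+\Delta+t\,e_m\beta^T,\qquad z_t=\big(B(t),\,u+B(t)v\big),\qquad \varphi(t)=\beta\cdot\big(v-v(z_t)\big).$$

All these points are close to $\bar z$. Since $z_0=z+(\Delta,\Delta v)$, Step 1 gives $V(z_0)=V(z)$ and $\varphi(0)=0$.

Along the path, $\theta(\dot z_t)=\varphi(t)e_m$ and $\sigma(\dot z_t)=\beta$. By (2.2),

$$\varphi'=-\beta^T\Sigma\beta-(\beta^TYe_m)\,\varphi\ \ge\ -(\beta^TYe_m)\,\varphi .$$

Multiplying by an integrating factor shows that $\varphi\ge0$. By (A.7), $\frac{d}{dt}V(z_t)=V_{b_m}\varphi\ge0$. Since $z_1=(B',u+B'v)$, this proves (A.8).

*Step 3: the objective.* Let $L$ be the first order Taylor polynomial of $V$ at $\bar z$. Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, and put

$$\tilde V=L+\chi\big((\cdot-\bar z)/\varepsilon\big)(V-L).$$

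This function is $C^1$ on the whole $(B,b)$-space and equals $V$ near $\bar z$. For small $\varepsilon$, its gradient is uniformly as close as we wish to $\nabla V(\bar z)$. Fix such an $\varepsilon$, and then a sufficiently small closed ball $\mathcal B$ centred at $B'=0$. Define

$$f(u',v')=\min_{B'\in\mathcal B}\tilde V(B',u'+B'v'),\qquad (u',v')\in\mathbb R^n .$$

The functions being minimized have gradients $(I,B')^T\tilde V_b$ with respect to $(u',v')$. These are uniformly close to the value of $\mu A^T\lambda$ at $\bar A$. Hence $f$ is Lipschitz. If $\bar A$ has positive entries in the original coordinates, then $f$ is strictly increasing in those coordinates.

Let $A$ be close to $\bar A$, with $z=\pi(A)=(B,b)$ and $x(A)=(u,v)$. Then $B$ is interior to $\mathcal B$, and $G^{-T}\tilde V_b>0$ everywhere. Moreover, $\tilde V=V$ near the points $(B',u+B'v)$, $B'\in\mathcal B$. So (A.8), which is an equality at $B'=B$, gives $f(x(A))=V(z)$.

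Let $y=(u',v')\ne x(A)$ be feasible, with slack $c=C(A)-Ay\ge0$. Then $u'+Bv'=b-G^{-1}c$. There are two cases.

- If $c\ne0$, then $f(y)\le\tilde V(B,b-G^{-1}c)<V(z)$.
- If $c=0$, then $v'\ne v$. The function $B'\mapsto\tilde V(B',u'+B'v')$ equals $V(z)$ at the interior point $B$. By (A.7), its gradient there is $V_b\,(v'-v)^T\ne0$. So its minimum $f(y)$ is less than $V(z)$.

Thus $x(A)$ is the unique solution of $(\mathcal P)$. □

### A.4. Proof of Theorem 8.1

We use the following result of Hosoya [9]; see also [10, Prop. 1]. *Let $D:\mathbb R^n_{++}\times\mathbb R_{++}\to\mathbb R^n_+$ be of class $C^1$, with $p\cdot D(p,w)=w$. Suppose that $\partial_pD+(\partial_wD)D^T$ is everywhere symmetric and negative semi-definite. Then there is $f:\mathbb R^n_+\to\mathbb R$ such that $D(p,w)$ is always the unique maximizer of $f$ on $\{y\ge0:p\cdot y\le w\}$.*

*(i) implies (ii).* Let $A\in\mathcal R$. Suppose $i\notin\mathcal I(A)$, and let $A'$ differ slightly from $A$ in row $i$ only. Then $x(A)$ and $x(A')$ are feasible for both problems, so they are equal.

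Suppose $i\in\mathcal I(A)$. Freeze the other rows, and restrict $f$ to the set defined by their constraints. This restriction rationalizes $a^i\mapsto x$ locally under the single constraint $a^i\cdot y\le1$. Theorem 3.1(a) with $m=1$, together with Remark 2.3, shows that $S_i$ is symmetric and $S_i\le0$.

*(ii) implies (i).* By continuity, $\mathcal I(A')\subset\mathcal I(A)$ for $A'$ near $A$. So every matrix with exactly one binding constraint lies in $\mathcal R$. Also, every matrix outside $\mathcal R$ is a limit of matrices with fewer binding constraints. Let $\xi(a)$ be the value of $x$ at the matrix all of whose rows equal $a$.

*Step 1: one binding constraint.* Suppose $\mathcal I(A)=\{i\}$, and let $y=x(A)$. Consider the convex set of positive matrices $A'$ with $i$th row $a^i$ and with $a'^s\cdot y<1$ for $s\ne i$. The subset on which $x(A')=y$ is nonempty and closed. It is also open: at its points $\mathcal I(A')=\{i\}$, so $x$ is locally independent of the other rows. Hence $x(A')=y$ on the whole convex set. Taking $a'^s=ta^i$ and letting $t\uparrow1$ gives $x(A)=\xi(a^i)$.

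At the matrix with rows $a,a/2,\dots,a/2$, only the first constraint binds. So $\xi$ is $C^1$, $a\cdot\xi(a)=1$, and $D_a\xi\,(I-a\xi^T)$ is symmetric and negative semi-definite. Apply the quoted result to $D(p,w)=\xi(p/w)$. It gives a function $f$ whose unique maximizer on $\{y\ge0:a\cdot y\le1\}$ is $\xi(a)$.

*Step 2: reduction to one constraint.* Call $A$ *good* if $x(A)=\xi(a)$ for some $a$ in the convex hull of its rows. In that case the feasible set of $A$ contains $x(A)$ and is contained in $\{a\cdot y\le1\}$, so $x(A)$ is the unique maximizer of $f$ on it. It remains to prove that every $A$ is good.

The set of good matrices is closed. We argue by induction on the number of binding constraints, the case of one being Step 1. Let $\mathcal I=\mathcal I(A)$ have at least two elements. By the induction hypothesis and closedness, every matrix outside $\mathcal R$ with $|\mathcal I|$ binding constraints is good. So we may assume $A\in\mathcal R$.

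At any point of $\mathcal R$, let $i$ and $s$ be binding indices. Differentiating $a^s\cdot x=1$ gives $(a^s)^TD_{a^i}x=-\delta_{is}x^T$, and hence $(a^s)^TS_i=0$. By symmetry,

$$0=S_ia^s=D_{a^i}x\,(a^s-a^i).\tag{A.9}$$

Fix $s\in\mathcal I$. Let $A_t$ be obtained from $A$ by replacing each row $a^i$, $i\in\mathcal I$, with $(1-t)a^i+ta^s$. Let $\tau$ be the supremum of those $t\le1$ for which the path up to time $t$ stays in $\mathcal R$.

On $[0,\tau)$ we have $\mathcal I(A_t)=\mathcal I$. The velocity of row $i\in\mathcal I$ is $(a^s_t-a^i_t)/(1-t)$, so (A.9) shows that $x(A_t)$ is constant. By continuity, $x(A_\tau)=x(A)$, and therefore $\mathcal I(A_\tau)=\mathcal I$.

We claim that $A_\tau\notin\mathcal R$. If $\tau<1$, this holds because $\mathcal R$ is open. If $\tau=1$, two binding rows of $A_\tau$ coincide. Multiplying one of them by any factor slightly below $1$ makes its constraint slack, so again $A_\tau\notin\mathcal R$.

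Thus $A_\tau$ is good. Its rows lie in the convex hull of the rows of $A$, so $A$ is good. □
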